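# The price of superfluous lags in varying coefficient models with measurement error

Claude

*Autonomous unpublished manuscript*

## Summary

In the generalized varying coefficient model of Şentürk and Müller, the response depends on a window of $p$ values of a predictor observed with white noise of unknown variance. Their root-$n$ theory needs a rank condition that every Gaussian Markov predictor violates when $p\ge2$. We determine what is attainable without it, by confidence sets that are valid for all well-conditioned covariances. At an identified Gaussian law with a fixed number of visits, the optimal diameter for the error variance has order $n^{-1/(2m)}$. Here $m\le p$ is the number of multiplications by the predictor's precision matrix needed to move a coefficient vector out of its window. We also find the optimal order for every contrast of the coefficients at a given visit. For a nondegenerate Gaussian Markov predictor, with $k$ superfluous lags at each end of the window, $m=k+1$, and pooling $N$ responses over visits leaves a lower bound of order $N^{-1/(2k+2)}$. We attain this bound uniformly in $k$ when one lag is active, $p\le2k+1$ and $n\ge Cp^2$. In that setting, confidence sets for the error variance can shrink if and only if $k=o(\log N)$.

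*Some key words:* Confidence set; Higher-order identification; Instrumental variable; Longitudinal data; Lower bound; Window selection.

## 1. Introduction

In longitudinal studies one seldom knows how long a predictor continues to act on a response. Şentürk & Müller (2008) extended the varying coefficient model (Hastie & Tibshirani, 1993; Fan & Zhang, 2000) to

$$
y_i(t_j)=\beta_0(t_j)+\sum_{r=1}^p\beta_r(t_j)\,x_i(t_{j-q-r+1})+\epsilon_i(t_j),\qquad i=1,\dots,n, \tag{1}
$$

with both processes measured with error. They use the $p$ measurements preceding the window as instruments, and prove root-$n$ normality when the window is known and its covariance with the instruments is nonsingular. In practice they begin with a generous window and delete lags from its ends. In their analysis of haemodialysis patients, three lags of C-reactive protein were entered and only the middle one was retained.

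In ordinary regression, a few superfluous regressors cost a constant factor. We show that in (1) they can change the exponent of $n$. For an autoregressive predictor of order one, a single known lag can be estimated at rate $n^{-1/2}$. If it is the middle one of three candidates, the best confidence sets shrink at rate $n^{-1/4}$. With five candidates the rate is $n^{-1/6}$. The bounds cover all procedures that are valid without a model for the predictor covariance, including those that first select a window.

Identification through serial dependence has a long history. It is studied for time series by Maravall & Aigner (1976), Anderson & Deistler (1984), Agüero & Goodwin (2008) and Komunjer & Ng (2014), and for panels by Griliches & Hausman (1986) and Meijer, Spierdijk & Wansbeek (2017). That work concerns whether identification holds, and estimation in regular cases. Gleser & Hwang (1987) and Dufour (1997) describe the failure of confidence sets near unidentified laws.

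Closest to our results is the theory of higher-order identification (Sargan, 1983; Rotnitzky et al., 2000; Dovonon & Hall, 2018; Sentana, 2024). In particular, Rotnitzky et al. obtain rates $n^{-1/(2m)}$ in a fixed parametric model, given the order $m$ of its singularity. Superfluous mixture components also slow estimation (Chen, 1995; Heinrich & Kahn, 2018).

We go beyond this work in two directions. First, we compute the order of identification at every parameter of (1), and show that every order up to $p$ occurs for standard predictors. Second, we give finite-sample bounds that remain sharp near singular laws and as the number of visits, and hence of nuisance parameters, grows. For Markov predictors with one active lag, the order of the singularity may grow as well. We know of no earlier results of either kind for lagged regression with measurement error.

The confidence sets and main results are in §2, and an explicit example is in §3. The discussion in §4 is followed by an Appendix containing the conditions and proofs.

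## 2. Inference in the generalized varying coefficient model with unknown error variance

Subjects are independent and identically distributed, and each is seen at all $T$ visits. We take all means to be zero. Unknown means can be removed by differencing pairs of subjects, which halves $n$. Put

$$
J=\{q+p+1,\dots,T\},\qquad N=n|J|,\qquad W_j=\{j-q-p+1,\dots,j-q\},\qquad z_j=j-q-p .
$$

Thus $W_j$ is the window and $z_j$ is the visit just before it. For each subject we observe $v=(x',y')$, where

$$
x'_l=x_l+e_l\quad(1\le l\le T),\qquad y'_j=\beta(t_j)^{\mathrm T}x_{W_j}+u_j\quad(j\in J).
$$

The $e_l$ are independent of each other and of $(x,y')$, with common variance $\sigma^2\ge0$. The residual $u_j$ combines $\epsilon(t_j)$ with the measurement error of the response. It is uncorrelated with $x_l$ for $l\in H_j$, where either

$$
H_j=\{1,\dots,T\}\ \ \text{(strict exogeneity)}\qquad\text{or}\qquad H_j=\{1,\dots,j-q\}\ \ \text{(sequential exogeneity)}.
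$$

The second choice allows feedback to later predictor values, and suffices for lagged instruments to be valid. The results hold for either choice.

Write $K=\operatorname{cov}(x)$, let $K_j$ be its restriction to $H_j$, and put $Q_j=K_j^{-1}$. Let $\beta_j\in\mathbb R^{H_j}$ be $\beta(t_j)$ extended by zeros, and let $\Pi_j$ be the coordinate projection onto $H_j\setminus W_j$. If $\Sigma$ is the joint covariance matrix of $x$ and $y'$, then

$$
\Omega=\operatorname{cov}(v)=\Sigma+\sigma^2U,\qquad U=\operatorname{diag}(I_T,0).
$$

The sample second moment matrix is $\hat\Omega$. Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Fix $M\ge4$ and $0<\alpha<1/4$. Let $\mathcal P$ be the class of laws satisfying (A1) and (A2) of the Appendix, which bound the eigenvalues of $\Sigma$, the error variance and the fourth moments in terms of $M$. Let $\mathcal L$ be the subclass with Lipschitz coefficients, as in (A3). A confidence set is *honest* if its coverage is at least $1-\alpha$ throughout $\mathcal P$. Lower bounds are stated at each member of $\mathcal G$, the class of Gaussian laws satisfying (A1) with $M/2$ in place of $M$.

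### 2.1 Proposed confidence sets

Given $\sigma^2$, the coefficients follow from corrected normal equations. Instruments are therefore needed to determine only one number. This idea underlies bias-compensated least squares (Söderström, 2007).

For $j\in J$ and $l\in H_j\setminus W_j$, define

$$
D_{jl}(s)=\det\begin{pmatrix}\operatorname{cov}(x'_{W_j})-sI&\operatorname{cov}(x'_{W_j},y'_j)\\ \operatorname{cov}(x'_l,x'_{W_j})&\operatorname{cov}(x'_l,y'_j)\end{pmatrix}, \tag{2}
$$

and collect these polynomials, of degree at most $p$, in a vector $D(s)$. At $s=\sigma^2$ the last column is a linear combination of the others, so $D(\sigma^2)=0$.

Form $2p+2$ disjoint groups of $\nu=\lfloor n/(2p+2)\rfloor$ subjects. Estimating the $a$th row of (2) from the $a$th group gives an unbiased estimator $\hat D(s)$. Unbiased estimators of covariance minors are also used by Sturma, Drton & Leung (2024). The other $p+1$ groups give an independent copy $\tilde D(s)$. Put

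$$
\kappa=16M^2+8M^2(p+1)/\nu,\qquad \tau^2=16M^2p\,\kappa^p/\nu .
$$

For a subspace $V$ independent of $\hat D$, with orthogonal projection $\pi_V$, let

$$
\mathcal S(V)=\{s\in[0,M]:\ |\pi_V\hat D(s)|^2\le4\dim(V)\tau^2/\alpha\}. \tag{3}
$$

This is test inversion in the manner of Anderson & Rubin (1949). By Lemma 2, its coverage is at least $1-\alpha/4$ on $\mathcal P$.

To choose $V$ from the data, set to zero all coordinates of $\tilde D(s)$ except those indexed by $(j,z_j)$. Let $\hat V$ be the span of the resulting vectors over real $s$, so that $\dim\hat V\le p+1$. Our set for $\sigma^2$ is

$$
\mathcal S^*=\mathcal S(\hat V)\cap[0,\hat s],\qquad \hat s=\frac1{|J|}\sum_{j\in J}\lambda_{\min}(\hat\Omega_{W_jW_j})-\frac1{2M}. \tag{4}
$$

For the coefficients, take a block of $\lceil|J|N^{-1/3}\rceil$ consecutive indices of $J$ containing $j$. Let $\bar S$ and $\bar\gamma$ be the averages of $x'_{W_l}x'^{\mathrm T}_{W_l}$ and $x'_{W_l}y'_l$ over subjects and over $l$ in the block. With $\zeta=9M^2p\,\alpha^{-1/2}N^{-1/3}$, put

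$$
\mathcal B_j=\{b\in\mathbb R^p:\ |b|\le M,\ \ |\bar\gamma-(\bar S-sI)b|\le2M\zeta\ \text{ for some }s\in\mathcal S^*\}. \tag{5}
$$

For fixed $T$ we also use a simpler honest set $\mathcal C$. It consists of the values of the target under all members of $\mathcal P$ with $\|\Omega-\hat\Omega\|_F^2\le32M^2T^2/(\alpha n)$.

### 2.2 Optimal rates for general predictors

Suppose a further amount $d$ of the variance of $x'$ is attributed to measurement error. The observed covariances are unchanged if $\beta_j$ is replaced by

$$
\beta_j(d)=(K_j-dI)^{-1}K_j\beta_j=\beta_j+dQ_j\beta_j+d^2Q_j^2\beta_j+\cdots. \tag{6}
$$

For small $d$, this explanation can be refuted only because $\beta_j(d)$ has entries outside the window. Define

$$
\lambda_r^2=\frac1{|J|}\sum_{j\in J}|\Pi_jQ_j^r\beta_j|^2,\qquad \rho=\min\Big\{1,\ \inf_{r\ge1}(N\lambda_r^2)^{-1/(2r)}\Big\}. \tag{7}
$$

The *resolution* of a set $\mathcal S$ at $P$ is $\inf\{d>0:P(\sigma^2+d\in\mathcal S)\le\alpha\}$. The first result shows that the best resolution has order $\rho$.

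**Theorem 1.** *Let $P\in\mathcal G$.*

*(a) For all $n$, $T$ and $p$, every honest set for $\sigma^2$ contains any given point of $[\sigma^2,\sigma^2+\alpha\rho/(2M^2)]$ with $P$-probability at least $1-2\alpha$. Its resolution is therefore at least $\alpha\rho/(2M^2)$.*

*(b) Let $n\ge2p+2$, and let $V$ be the span of the vectors $D(s)$ under $P$. The honest set $\mathcal S(V)$ has resolution at most $C\rho$ at $P$, where $C$ depends only on $M$, $\alpha$ and $p$. If $V$ is instead the whole space, the same holds with $C$ depending also on $T$.*

Define the *order of identification* by

$$
m=\min\{r\ge1:\ \Pi_jQ_j^r\beta_j\ne0\text{ for some }j\in J\},
$$

with $\min\emptyset=\infty$. Call $P$ *identified* if every member of $\mathcal P$ with the same $\Omega$ has the same $\sigma^2$.

**Theorem 2.** *Fix $T$, $p$ and an identified $P\in\mathcal G$. Then $m\le p$. For the target $\sigma^2$, put $h=1$. For a target $w^{\mathrm T}\beta_j$, with $w\ne0$ supported on $W_j$, put $h=\min\{r\ge1:w^{\mathrm T}Q_j^r\beta_j\ne0\}$. Let*

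$$
r_n=n^{-\min(h,m)/(2m)}.
$$

*There is $c>0$ such that, for all large $n$, every honest set for the target has diameter at least $cr_n$ with $P$-probability at least $1-3\alpha$. The set $\mathcal C$ has diameter $O_p(r_n)$.*

Taking $w=\beta_j$ gives $h=1$, so any nonzero coefficient vector has rate $n^{-1/(2m)}$. By block inversion, $m=1$ if and only if

$$
K_{lW_j}K_{W_jW_j}^{-1}\beta(t_j)\ne0\quad\text{for some }j\in J\text{ and some }l\in H_j\setminus W_j. \tag{8}
$$

The rank condition of Şentürk & Müller, at a time with $\beta(t_j)\ne0$, implies both identification and (8). Theorem 2 shows how far that condition can be weakened. At an identified law in $\mathcal G$, one nonzero number in (8) is necessary and sufficient for root-$n$ confidence sets for all the coefficients.

### 2.3 Windows with superfluous lags

Call the predictor *Markov* if $K^{-1}$ is tridiagonal. Examples are Brownian motion, the Ornstein–Uhlenbeck process and first-order antedependence models. The covariance between a window and its past then has rank at most one, so the rank condition fails for every $p\ge2$.

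Condition (A4) describes a nondegenerate Markov predictor whose window has exactly $k$ superfluous lags at its remote end. Under strict exogeneity it also requires at least $k$ at the recent end. Each multiplication by $Q_j$ extends the support of $\beta_j$ by at most one visit in each direction, and the new entry at the remote end is nonzero. Hence

$$
m=k+1 .
$$

When only one lag is active, the law is identified by Lemma 3, and Theorem 2 gives the following rates for $P\in\mathcal G$.

- The active coefficient has rate $n^{-1/(2k+2)}$.
- The zero coefficient $h$ visits further back, $1\le h\le k$, has rate $n^{-h/(2k+2)}$.
- For Brownian motion, the sum of the coefficients keeps the rate $n^{-1/2}$. Indeed $Q_j\mathbf 1$ is supported on the first visit, so $\mathbf 1^{\mathrm T}Q_j^r\beta_j=0$ for $1\le r<m$.

Under sequential exogeneity, $k$ can be any of $0,\dots,p-1$, so every order allowed by Theorem 2 occurs. The slowest rate, $n^{-1/(2p)}$, arises when only the most recent value in the window matters. For $q=0$ this is the ordinary varying coefficient model.

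Neither pooling over visits nor smoothness of the coefficients restores the exponent.

**Theorem 3.** *Let $P\in\mathcal G$ satisfy (A4), with $n$, $T$, $p$ and $k$ arbitrary. Every honest set for $\sigma^2$ has diameter at least*

$$
\alpha M^{-2}N^{-1/(2k+2)}
$$

*with $P$-probability at least $1-3\alpha$. If $k\ge1$, the same holds for each $\beta(t_j)$, with $M^{-4}$ in place of $M^{-2}$. If the predictor is stationary and $P$ satisfies (A3) with $M/2$ in place of $M$, both bounds hold even when coverage is required only on $\mathcal L$.*

The theorem allows $\sigma^2=0$, so the loss is incurred even when the predictor happens to be measured exactly. The sets (4) and (5) match it without using $k$, Gaussianity or the Markov property.

**Theorem 4.** *There is a constant $C$, depending only on $M$ and $\alpha$, such that the following statements hold for $n\ge Cp^2$ and all $T$. Put $\varepsilon_N=(C^p/N)^{1/(2k+2)}$.*

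*(a) The set $\mathcal S^*$ is honest, and $\mathcal B_j$ has coverage at least $1-\alpha$ on $\mathcal L$.*

*(b) Let $P\in\mathcal P$ satisfy (A4). With probability at least $1-\alpha$, every $s\in\mathcal S^*$ with $|s-\sigma^2|\le1/(8M^3)$ satisfies $|s-\sigma^2|\le\varepsilon_N$. If only one lag is active, this holds for every $s\in\mathcal S^*$.*

*(c) Let $P\in\mathcal L$ satisfy (A4), with one active lag and $k\ge1$. Then $\mathcal B_j$ has diameter at most $C\varepsilon_N$ with probability at least $1-\alpha$.*

Suppose that one lag is active, $p\le2k+1$ and $n\ge Cp^2$. At laws in $\mathcal G$ satisfying (A4), the optimal diameter for $\sigma^2$ is then of exact order $N^{-1/(2k+2)}$, with constants free of $n$, $T$ and $k$. As $N\to\infty$, it tends to zero if and only if $k=o(\log N)$. The same holds for $\beta(t_j)$ on $\mathcal L$ when $k\ge1$, under the last hypothesis of Theorem 3.

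The lower bound for $\sigma^2$ does not require an exactly Markov predictor. Let $P\in\mathcal G$ have the zero coefficients specified in (A4), and let each $Q_j$ be within $\eta\le1$ of a tridiagonal matrix in operator norm. Telescoping the matrix powers gives $\lambda_r\le r\eta M^r$ for $r\le k$, while $\lambda_r\le M^{r+1}$ always. Thus (7) gives $\rho\ge cN^{-1/(2k+2)}$ whenever $\eta\le N^{-k/(2k+2)}$.

## 3. An example with the window of the protein study

Take $q=1$, $p=3$ and strict exogeneity. Let $x$ be a stationary Gaussian autoregression with coefficient $1/2$ and unit innovation variance, so that the interior rows of $K^{-1}$ have entries $(-1/2,5/4,-1/2)$. Let $y'_j=x_{j-2}+u_j$, with independent standard normal $u_j$. Compare the following two laws, giving $y'$ the same covariance in both.

| | Predictor covariance | Error variance | Coefficients |
|---|---|---|---|
| True law | $K$ | $\sigma^2$ | $(0,\ 1,\ 0)$ |
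| Alternative | $K-dI$ | $\sigma^2+d$ | $(-d/2,\ 1+5d/4,\ -d/2)$ |

All observed covariances agree except $\operatorname{cov}(x'_{j-2},y'_j)$, which changes from $4/3$ to $4/3-d^2$. At $d=0.1$, the active coefficient moves by $12.5\%$ while this covariance moves by $0.75\%$.

A small modification gives exact agreement. The law with predictor covariance $K$, error variance $\sigma^2$ and coefficients $(d/2,\,1-5d/4,\,d/2)$ has the same observed distribution as a law with $K-dI$, $\sigma^2+d$ and $(0,1,0)$. Such finite ambiguities are familiar for stationary systems (Agüero & Goodwin, 2008).

No rule can therefore select $(p,q)$ consistently at both of these laws. Such pairs occur in every neighbourhood of the true law, so the minimax estimation risk over a fixed neighbourhood does not tend to zero. This is why we measure precision by the size of honest sets at a given law. Exact agreement also explains the restriction in Theorem 4(b) when several lags are active.

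## 4. Discussion

In model (1), the lags excluded from the window are what identifies the error variance. Widening the window gives up the nearest of these exclusions. For a Markov predictor, the remaining ones respond only at a higher order in $d$.

The slow rates belong to Markov and nearly Markov covariances, and more generally to laws at which (8) fails or nearly fails. Such laws are not generic, but they include common models for longitudinal data. Information from outside the model can remove the loss. For example, replicates determine $\sigma^2$ directly. So does prior knowledge that the predictor is exactly Markov, through $K_{ll}=K_{l-1,l}K_{l,l+1}/K_{l-1,l+1}$.

For fixed $T$, (A1) and (A2) hold for some $M$ whenever $\Sigma$ is nonsingular and fourth moments are finite. For growing $T$ they describe long follow-up with weak dependence, and exclude ever denser sampling of one continuous trajectory. Our thresholds use $M$ and are conservative. They establish rates and would need calibration before use with data.

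## Appendix

*Technical conditions.*

(A1) The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $0\le\sigma^2\le M$.

(A2) For every real matrix $A$, $\operatorname{var}(v^{\mathrm T}Av)\le8M^2\|A\|_F^2$.

(A3) For $j,l\in J$, $|\beta(t_j)-\beta(t_l)|\le M|j-l|/|J|$.

(A4) The matrix $K^{-1}$ is tridiagonal, with $|(K^{-1})_{l,l+1}|\ge1/M$ for all $l$. For every $j$, the coefficients at the $k$ earliest visits of $W_j$ vanish, and the next has modulus at least $1/M$. Under strict exogeneity, the coefficients at the $k$ latest visits also vanish.

For Gaussian laws (A1) implies (A2), because $\|\Omega\|\le2M$. Also (A1) gives $|\beta_j|\le M$, because $\beta_j^{\mathrm T}K_j\beta_j\le\operatorname{var}(y'_j)\le M$. Constants $c,C$ may change from line to line.

**Lemma 1.** *Let $P\in\mathcal G$ and $0\le d\le1/(2M)$. Let $b_j\in\mathbb R^{H_j}$ be supported on $W_j$, and put*

$$
\Delta^2=\sum_{j\in J}|(K_j-dI)b_j-K_j\beta_j|^2 .
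$$

*If $n^{1/2}\Delta\le\alpha/M$, there is a Gaussian $\tilde P\in\mathcal P$ with error variance $\sigma^2+d$ and coefficients $b_j$ such that the laws of the observed sample under $P$ and $\tilde P$ are within $\alpha$ in total variation.*

*Proof.* Let $R$ be the symmetric matrix whose $(x_{H_j},y'_j)$ block is $(K_j-dI)b_j-K_j\beta_j$ for each $j$, and which vanishes outside these blocks and their transposes. Then $\|R\|\le\Delta\le1/(4M)$ and $\|R\|_F^2=2\Delta^2$. The eigenvalues of $\tilde\Sigma=\Sigma-dU+R$ lie strictly between $1/M$ and $M$.

Draw $(x,y')$ from $N(0,\tilde\Sigma)$ and add independent Gaussian errors of variance $\sigma^2+d\le M$ to $x$. The regression of $y'_j$ on $x_{H_j}$ has coefficient $b_j$, so this defines $\tilde P\in\mathcal P$. Its observed covariance is $\Omega+R$.

The eigenvalues $\mu_i$ of $\Omega^{-1/2}R\,\Omega^{-1/2}$ satisfy $|\mu_i|\le1/2$ and $\sum\mu_i^2\le M^2\Delta^2/2$. The Kullback–Leibler divergence between the samples is therefore

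$$
\frac n2\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac n2\sum_i\mu_i^2\le\frac{\alpha^2}4 .
$$

Pinsker's inequality completes the proof. $\square$

We use the lemma through the standard two-point argument (see Low, 1997). Under $P$, an honest set contains the value of the target at $\tilde P$ with probability at least $1-2\alpha$. It contains the values at both laws with probability at least $1-3\alpha$.

The eigenvalue and total variation bounds in the proof are strict. We may therefore perturb the predictor covariance of $\tilde P$ slightly, keeping its error variance and coefficients, so that the rank condition of Şentürk & Müller holds for all $j\ge q+2p$. Indeed, that condition excludes only the zeros of finitely many nonzero polynomials in $K$. Our lower bounds thus persist if coverage is required only where their condition holds.

**Lemma 2.** *For $P\in\mathcal P$, complex $s$ with $|s|\le2M$, and any fixed real vector $w$,*

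$$
E\,|w^{\mathrm T}\{\hat D(s)-D(s)\}|^2\le\tau^2|w|^2 .
$$

*Proof.* Unbiasedness follows from multilinearity and the independence of the rows. Let $w_j=(w_{jl})_l$. By linearity in the last row,

$$
F=w^{\mathrm T}\hat D(s)=\sum_j\det(A_{j1},\dots,A_{jp},B_j),
$$

where $A_{ja}$ is the estimated $a$th row of (2), and $B_j$ is the combination of the estimated last rows with weights $w_{jl}$. Each row has $p+1$ entries. From $\|\Omega-sU\|\le4M$ and (A2),

$$
E|A_{ja}|^2\le\kappa,\qquad E|B_j|^2\le\kappa|w_j|^2 .
$$

The Efron–Stein inequality (Efron & Stein, 1981; Steele, 1986) bounds $\operatorname{var}F$ by $\sum_aE\operatorname{var}(F\mid\text{all groups except }a)$. Given the other groups, $F$ is a constant plus the average of a quadratic form $v^{\mathrm T}Av$ over group $a$. Applying (A2) to real and imaginary parts bounds the conditional variance by $8M^2\|A\|_F^2/\nu$.

For $a\le p$, the nonzero rows of $A$ are the cofactor vectors $f_j$ of the rows $A_{ja}$, and different $j$ occupy different rows. Hadamard's inequality gives $|f_j|\le|B_j|\prod_{b\ne a}|A_{jb}|$. By independence, $E\|A\|_F^2\le\kappa^p|w|^2$.

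For $a=p+1$, we have $A=\sum_jw_jf_j^{\mathrm T}$, where now $|f_j|\le\prod_{b\le p}|A_{jb}|$. The vector $f_j$ is supported on the coordinates of $(x'_{W_j},y'_j)$, and each coordinate belongs to at most $p$ of these supports. By the Cauchy–Schwarz inequality, $E\|A\|_F^2\le p\kappa^p|w|^2$. Summing over $a$ proves the lemma. $\square$

Applying Lemma 2 to an orthonormal basis of $V$, and then Markov's inequality, gives the coverage of (3).

**Lemma 3.** *Under (A1) and (A4), $D_{jz_j}(\sigma^2+d)=d^{k+1}g_j(d)$ for a polynomial $g_j$. There is $c>0$, depending only on $M$, such that $|g_j(d)|\ge c^p$ for real $d$ in either of the following cases:*

*(i) $|d|\le1/(8M^3)$;*

*(ii) only one lag is active and $\lambda_{\min}(K_{W_jW_j})-d\ge1/(8M)$.*

*Proof.* Label $z_j$ as $0$ and the visits of $W=W_j$ as $1,\dots,p$ in time order. Write $b=(b_1,\dots,b_p)^{\mathrm T}$ for the coefficients in that order.

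By the Schur complement formula, the precision matrix of any interval of visits is tridiagonal, with the same off-diagonal entries as $K^{-1}$. In particular $G=K_{WW}^{-1}$ is tridiagonal. The first row of the precision matrix of $\{0,\dots,p\}$ shows that $K_{0W}=\phi K_{1W}$, with $|\phi|\ge M^{-2}$.

In (2), at $s=\sigma^2+d$, subtract $\phi$ times the first row from the last. The last row becomes $(\phi d,0,\dots,0)$. Since $K_{WW}-dI=K_{WW}(I-dG)$,

$$
D_{jz_j}(\sigma^2+d)=-\phi d\,\{\operatorname{adj}(K_{WW}-dI)K_{WW}b\}_1=-\phi d\det(K_{WW})\{\operatorname{adj}(I-dG)b\}_1 .
$$

Let $\delta_r(d)$ be the principal minor of $I-dG$ on $\{r+1,\dots,p\}$, with $\delta_p=1$. Evaluating the cofactors of this tridiagonal matrix gives

$$
D_{jz_j}(\sigma^2+d)=-\phi\det(K_{WW})\sum_{r=1}^pd^r\,G_{12}\cdots G_{r-1,r}\,\delta_r(d)\,b_r . \tag{A.1}
$$

The terms with $r\le k$ vanish, which proves the factorization. Moreover,

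$$
|\phi\det(K_{WW})G_{12}\cdots G_{k,k+1}|\ge M^{-2-p-k}.
$$

In case (i), all principal submatrices of $I-dG$ have eigenvalues at least $1/2$. Thus $\delta_{k+1}\ge2^{-p}$. Also $0<\delta_{r+1}/\delta_r\le2$, since this ratio is a diagonal entry of the inverse of such a submatrix. After factoring out $d^{k+1}G_{12}\cdots G_{k,k+1}\delta_{k+1}$, the sum in (A.1) differs from $b_{k+1}$ by at most

$$
M\sum_{r\ge1}(2M|d|)^r\le4M^2|d|\le1/(2M).
$$

As $|b_{k+1}|\ge1/M$, the claim follows.

In case (ii), only the term $r=k+1$ is present. The eigenvalues of $I-dG$ are at least $1/(8M^2)$, so $\delta_{k+1}(d)\ge(8M^2)^{-p}$. $\square$

If another member of $\mathcal P$ has the same $\Omega$ and error variance $\sigma^2+d$, then $D(\sigma^2+d)=0$ and $\lambda_{\min}(K_{W_jW_j})-d\ge1/M$. With one active lag, case (ii) forces $d=0$. This proves the identification claimed in §2.3.

*Proof of Theorem 1.* For (a), let $0\le d\le c\rho$ with $c=\alpha/(2M^2)$, and put $b_j=(I-\Pi_j)\beta_j(d)$. Then

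$$
(K_j-dI)b_j-K_j\beta_j=-(K_j-dI)\Pi_j\beta_j(d).
$$

By (7), $\rho^rN^{1/2}\lambda_r\le1$ for every $r$. Hence (6) and the triangle inequality give

$$
n^{1/2}\Delta\le M\sum_{r\ge1}d^rN^{1/2}\lambda_r\le M\sum_{r\ge1}c^r\le\alpha/M,
$$

and Lemma 1 applies.

For (b), put $\xi^2=4\dim(V)\tau^2/\alpha$. For the two choices of $V$, the dimension is at most $p+1$ or $T^2$, respectively, so $\xi\le Cn^{-1/2}$. In both cases $\pi_VD(s)=D(s)$. By Lemma 2, a point $s\in[0,M]$ with $|D(s)|>2\xi$ belongs to $\mathcal S(V)$ with probability at most $\alpha/4$.

Suppose that the resolution exceeds some $d_1\in(0,1/(2M)]$. Then $|D(\sigma^2+d)|\le2\xi$ on $[0,d_1]$. Lagrange interpolation at $p+1$ equally spaced points gives $|D(\sigma^2+d)|\le C\xi$ for all complex $|d|\le d_1$. With $O=H_j\setminus W_j$, block elimination in (6) yields

$$
\{\beta_j(d)\}_O=\frac{\{(K_j-dI)^{-1}\}_{OO}\ \{D_{jl}(\sigma^2+d)\}_{l\in O}}{\det(K_{W_jW_j}-dI)} .
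$$

On this disc the inverse has norm at most $M$, and the denominator has modulus at least $M^{-p}$. Therefore $\sum_j|\Pi_j\beta_j(d)|^2\le C/n$ on the disc.

Cauchy's estimate for the coefficients of (6) now gives $N^{1/2}\lambda_rd_1^r\le C$ for all $r\ge1$. Taking $C\ge1$, we obtain $d_1\le C\rho$. If $C\rho<1/(2M)$, the resolution is thus at most $C\rho$. Otherwise it is at most $M\le2M^2C\rho$. $\square$

*Proof of Theorem 2.* Suppose $m>p$. For each $j$, the $p+1$ vectors $\beta_j,Q_j\beta_j,\dots,Q_j^p\beta_j$ are supported on $W_j$, and so are linearly dependent. Their span is then invariant under $Q_j$, whence $m=\infty$. Lemma 1 with $b_j=\beta_j(d)$ has $\Delta=0$, contradicting identification. Thus $m\le p$.

For the lower bound, take

$$
d=\alpha M^{-2}N^{-1/(2m)},\qquad b_j=\sum_{r=0}^{m-1}d^rQ_j^r\beta_j . \tag{A.2}
$$

These vectors are supported on their windows, and telescoping gives

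$$
(K_j-dI)b_j-K_j\beta_j=-d^mQ_j^{m-1}\beta_j .
$$

Hence $n^{1/2}\Delta\le N^{1/2}(Md)^m\le\alpha/M$, and Lemma 1 applies. The error variances differ by $d$. If $h<m$, then $|w^{\mathrm T}(b_j-\beta_j)|\ge cd^h$ for large $n$. For a contrast with $h\ge m$, apply Lemma 1 instead with $d=0$, changing only the vector $\beta_j$ in question, by $cn^{-1/2}w$.

For the upper bound, (A2) gives $E\|\hat\Omega-\Omega\|_F^2\le32M^2T^2/n$. Thus $\mathcal C$ is honest, and all laws contributing to it have observed covariance $\Omega+O_p(n^{-1/2})$, uniformly. The pairs $(\Sigma,\sigma^2)$ arising from $\mathcal P$ form a compact set, being described by (A1) and the closed restrictions on the supports of the regressions. By identification, the error variances $\sigma^2+d$ of the contributing laws satisfy $\sup|d|=o_p(1)$.

Such a law has predictor covariance $K-dI+O_p(n^{-1/2})$ and cross-covariances $K_j\beta_j+O_p(n^{-1/2})$. Its coefficients are therefore $b_j=\beta_j(d)+O_p(n^{-1/2})$, uniformly. Since $\Pi_jb_j=0$, expansion (6) gives $|d|^m=O_p(n^{-1/2})$. The same expansion gives

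$$
|w^{\mathrm T}(b_j-\beta_j)|\le C|d|^{\min(h,m)}+O_p(n^{-1/2})=O_p(r_n).\qquad\square
$$

*Proof of Theorem 3.* Use (A.2) with $m=k+1$. The verification of Lemma 1 for this choice used neither identification nor a bound on $T$ or $p$. This proves the claim for $\sigma^2$.

For $k\ge1$, the matrix $\sum_{r=1}^kd^rQ_j^r$ has eigenvalues at least $d/M$. Hence $|b_j-\beta_j|\ge d|\beta_j|/M\ge d/M^2$.

For a stationary predictor, multiplication by $Q_j$ acts on the vectors $Q_j^r\beta_j$, $r<k$, through one $p\times p$ matrix that does not depend on $j$. To see this, note that $Q_j$ has constant diagonals apart from its two corner entries, and that no window contains the first visit. The last corner has a fixed position in the window under sequential exogeneity, and multiplies only zeros under strict exogeneity.

Thus the alternative coefficients are $F\beta(t_j)$ for a single matrix $F$, with $\|F\|\le\sum_{r\ge0}(Md)^r\le2$. If $P$ satisfies (A3) with constant $M/2$, then $\tilde P\in\mathcal L$. $\square$

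*Proof of Theorem 4.* All constants depend only on $M$ and $\alpha$. For $n\ge Cp^2$ we have $\nu\ge p+1$, so $\kappa\le24M^2$ and $\tau^2\le C^p/n$.

*Part (a).* By (A2), $E\|\hat\Omega_{W_jW_j}-\Omega_{W_jW_j}\|\le\sqrt8\,Mpn^{-1/2}$. With probability at least $1-\alpha/4$, the average of these norms over $j$ is at most $1/(4M)$. On this event $\hat s\ge\sigma^2$, and every $s=\sigma^2+d\in[0,\hat s]$ satisfies

$$
\frac1{|J|}\sum_j\{\lambda_{\min}(K_{W_jW_j})-d\}\ge\frac1{4M}. \tag{A.3}
$$

In particular, $\mathcal S^*$ has coverage at least $1-\alpha/2$.

Let $\bar K$ be the average of $K_{W_lW_l}$ over the block in (5), and let $\ell$ be the block's length. Each entry of $\bar S$ and $\bar\gamma$ has variance at most $8M^2/(n\ell)\le8M^2N^{-2/3}$. Under (A3), $|E\bar\gamma-\bar K\beta(t_j)|\le M^2N^{-1/3}$. Thus, with probability at least $1-\alpha/4$,

$$
\|\bar S-\bar K-\sigma^2I\|\le\zeta,\qquad|\bar\gamma-\bar K\beta(t_j)|\le\zeta. \tag{A.4}
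$$

If also $\sigma^2\in\mathcal S^*$, then $\beta(t_j)\in\mathcal B_j$.

*Part (b).* Retain only the coordinates $(j,z_j)$, and write

$$
D(\sigma^2+d)=\sum_{r=0}^pd^rD_r .
$$

Denote the corresponding coefficients of $\tilde D$ and $\hat D$ by $D_r+\tilde Z_r$ and $D_r+\hat Z_r$. Lemma 2 and Parseval's identity on $|d|=1$ give $E(w^{\mathrm T}\tilde Z_r)^2\le\tau^2|w|^2$, and likewise for $\hat Z_r$.

Let $V_0$ be the span of the $D_r$. Both $V_0$ and $\hat V$ have dimension at most $p+1$, and $\hat V$ is independent of the $\hat Z_r$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$
\sum_rM^r|\pi_{V_0}\tilde Z_r|\le\xi,\qquad\sum_rM^r|\tilde Z_r|\le\xi|J|^{1/2},\qquad\sum_rM^r|\pi_{\hat V}\hat Z_r|\le\xi, \tag{A.5}
$$

where $\xi=C^pn^{-1/2}$. Work on this event and the one giving (A.3).

Let $s=\sigma^2+d$ be any point covered by assertion (b), so that $|d|\le M$. Put

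$$
g=\{g_j(d)\}_{j\in J}=\sum_{r>k}d^{r-k-1}D_r\in V_0,\qquad \tilde g=\sum_{r>k}d^{r-k-1}(D_r+\tilde Z_r)\in\hat V .
$$

We claim that $|g|\ge c^p|J|^{1/2}$. If $|d|\le1/(8M^3)$, this is Lemma 3(i). If one lag is active, note that each term in (A.3) is at most $2M$. A fraction at least $1/(16M^2)$ of the terms are therefore at least $1/(8M)$, and Lemma 3(ii) applies to those indices.

Assume first that $N\ge C_1^p$, with $C_1$ large enough to ensure $\xi\le|g|/2$. By (A.5),

$$
\tilde g^{\mathrm T}g\ge|g|^2-\xi|g|\ge|g|^2/2,\qquad|\tilde g|\le|g|+\xi|J|^{1/2}\le C^p|g| .
$$

Consequently $|\pi_{\hat V}g|\ge\tilde g^{\mathrm T}g/|\tilde g|\ge c^p|J|^{1/2}$. Since $s\in\mathcal S(\hat V)$,

$$
|d|^{k+1}|\pi_{\hat V}g|=|\pi_{\hat V}D(s)|\le|\pi_{\hat V}\hat D(s)|+\xi\le C^pn^{-1/2}.
$$

Hence $|d|^{2k+2}\le C^p/N$. If $N<C_1^p$, this inequality holds after enlarging $C$, because $|d|\le M$ and $k+1\le p$.

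*Part (c).* Intersect the events used in (b) with (A.4). The total failure probability is at most $\alpha$. If $b\in\mathcal B_j$ corresponds to $s=\sigma^2+d$, then

$$
|\bar K\{b-\beta(t_j)\}|\le4M\zeta+M|d|,
$$

so $|b-\beta(t_j)|\le M^2(4\zeta+\varepsilon_N)$. If $\varepsilon_N<1$, then $\zeta\le(C^p/N)^{1/3}\le\varepsilon_N$, since $k\ge1$. If $\varepsilon_N\ge1$, the result follows from $\operatorname{diam}\mathcal B_j\le2M$. $\square$
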